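# Uniform Convergence Rates of Optimal Transport Map Estimation on Non-Convex Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the shape of the support changes the rate at which a smooth optimal transport (OT) map can be estimated in the supremum norm, and we answer the question in the plane. Let the map be $s$-Hölder with $s\ge2$, and let the eigenvalues of its Jacobian lie in $[\alpha,\beta]$. With $N$ observations, the $L^2$ error is $N^{-1/2}$ up to logarithms on every Lipschitz support. If the support has exterior cones of slope $L$, we prove that a minimum distance estimator has uniform error $N^{-\theta}$ up to logarithms, where

$$\theta=\frac{s}{2(s+1-\lambda)}<\frac12,\qquad \lambda=\frac{\pi}{\pi+2\arctan\big(L\sqrt{\beta/\alpha}\big)}.$$

We construct one such support on which no estimator does better, even if the source is uniform and known. The Lipschitz constant of the boundary and the condition number of the map thus enter the minimax exponent. Sharp corners are not the cause, since the exponent is $1/2$ on every polygon. The loss comes from *rounded* re-entrant corners. We find the minimax exponent for every rounding radius and show that it is not monotone in that radius.

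## 1 Introduction

Let $P$ be an absolutely continuous probability measure, and let $Q=(\nabla\varphi_0)_\#P$ for a convex function $\varphi_0$. By the theorem of Brenier (1991), $\nabla\varphi_0$ is the OT map from $P$ to $Q$ for the quadratic cost. The statistical problem is to recover this map from unpaired samples of $P$ and $Q$.

The theory is most complete for the $L^2(P)$ loss. Hütter and Rigollet (2021) found the minimax rate for smooth bi-Lipschitz maps, which in the plane is $N^{-1/2}$ up to logarithms. Divol et al. (2022) replaced their conditions on the support by a Poincaré inequality. The stability bounds of Manole et al. (2024) and Balakrishnan and Manole (2025) need no geometric condition at all.

Multivariate ranks and quantiles are evaluated at individual points, so they call for uniform bounds. Ghosal and Sen (2022) obtained rates for convex supports. Manole et al. (2023) proved nearly optimal pointwise rates on the flat torus of dimension at least three. González-Sanz et al. (2026) obtained fast $L^1$ rates for the potential on $C^{2,\alpha}$ domains. The last two works rely on elliptic regularity estimates that fail on Lipschitz domains.

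The closest work is that of Ding, Li and Xue (2024), who argue for admitting non-convex supports. Their Section 3.4 gives supremum norm rates on any bounded Lipschitz domain by interpolating from $L^2(P)$. The resulting rate is polynomially slower than the $L^2(P)$ rate, and the geometry appears only in its constant. This leads to a question that, to our knowledge, has not been considered:

*Is any of this loss caused by the shape of the support, and if so, by which feature of the shape?*

Non-convexity can make an OT map discontinuous (see McCann and Rakshit, 2026). That effect plays no part here. All our maps are smooth and strongly monotone on the whole plane, and our lower bounds use uniform sources.

### Main Contributions

1. **The Minimax Exponent on Lipschitz Supports.** Theorem 3.1 identifies the worst-case exponent $\theta$ over supports with exterior cones of a given slope. One fixed support attains it at all large sample sizes.

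2. **No Loss on Polygons.** Theorem 3.3 shows that the exponent is $1/2$ on every curvilinear polygon, however deep its re-entrant corners are.

3. **The Effect of Rounding a Corner.** Theorem 3.4 gives the rate for a corner rounded at radius $\rho$, uniformly in $\rho$. The problem is hardest at an intermediate radius.

4. **Stability Inequalities up to the Boundary.** Propositions 4.1 and 4.2 bound the uniform distance between two OT maps by the $\infty$-Wasserstein distance between their targets. Their exponents are optimal. They yield one estimator that attains all the rates above without knowing the support.

| Result | Planar support | Exponent of the uniform error | Value for $s=2$, $L=1$, $\beta/\alpha=3$ |
|---|---|---|---|
| Ding et al. (2024), Section 3.4 | Lipschitz | at least $(s+1)/(4s+8)$ | $3/16$ |
| $L^2$ rate with interpolation of order $s$ | Lipschitz | at least $s/(2s+2)$ | $1/3$ |
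| Theorem 3.1 | exterior cones of slope $L$ | exactly $\theta$ in the worst case | $5/12$ |
| Theorem 3.3 | any polygon | exactly $1/2$ | $1/2$ |

*Table 1. Rates for the class in Assumption 2.3. The first two rows need only a density bounded above and below. Our upper bounds assume a Lipschitz log-density.*

### Organization

Section 2 describes the model, and Section 3 states the rates. Section 4 presents the inequalities behind them, and Section 5 concludes. All proofs are in the appendices.

### Notations

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the open disc, $B_r=B(0,r)$, and $\log_+x=1\vee\log x$. For $t>0$, the $C^t$ norm is the maximum of the supremum norms of the derivatives of order at most $m=\lceil t\rceil-1$ and the $(t-m)$-Hölder seminorms of those of order $m$. Matrices carry the operator norm. The distance $W_\infty(\mu,\mu')$ is the smallest $w$ such that some coupling of $\mu$ and $\mu'$ moves no point farther than $w$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on the parameters in Assumptions 2.1–2.3.

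## 2 Preliminaries

### 2.1 Supports, Measures and Potentials

**Assumption 2.1 (Support).** The set $\Omega\subset B_{1/r_0}\subset\mathbb R^2$ is open and connected. At every $x\in\partial\Omega$:

(1) after a rotation, $\Omega\cap B(x,r_0)$ is the part of that disc below the graph of an $L_0$-Lipschitz function;

(2) some congruent copy of the cone $\{y_2>L|y_1|\}\cap B_{r_0}$ has vertex $x$ and is disjoint from $\Omega$, where $L>0$.

Condition (1) implies (2) with $L=L_0$. A much smaller $L$ may suffice, because convex corners do not constrain it.

**Assumption 2.2 (Source).** $P$ belongs to the class $\mathcal P(\Omega)$ of laws on $\Omega$ whose density satisfies $|\log p(x)-\log p(y)|\le M|x-y|$.

**Assumption 2.3 (Potential).** Fix $s\ge2$ and $0<\alpha<\beta<M$. The potential $\varphi_0$ belongs to the class $\mathcal F$ of functions on $\mathbb R^2$ with

$$\varphi(0)=0,\qquad|\nabla\varphi(0)|\le M,\qquad\alpha I\preceq\nabla^2\varphi\preceq\beta I,\qquad\|\nabla^2\varphi\|_{C^{s-1}(\mathbb R^2)}\le M.$$

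We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_N\sim Q$ with $n\ge N$. Their empirical measures are $\mathbb P_n$ and $\mathbb Q_N$. The minimax risk on $\Omega$ is

$$\mathcal R_N(\Omega)=\inf_{\hat T}\ \sup_{P\in\mathcal P(\Omega),\,\varphi_0\in\mathcal F}\mathbb E\|\hat T-\nabla\varphi_0\|_{L^\infty(\Omega)}.$$

Throughout, we set

$$\omega=\pi+2\arctan\big(L\sqrt{\beta/\alpha}\big),\qquad\lambda=\frac\pi\omega\in\Big(\frac12,1\Big),\qquad\theta=\frac{s}{2(s+1-\lambda)}.$$

### 2.2 Three Known Bounds

First, let $\varphi_0,\varphi_1\in\mathcal F$ and $Q_i=(\nabla\varphi_i)_\#P$. Then (Manole et al., 2024, Theorem 6; Balakrishnan and Manole, 2025, Corollary 1)

$$\|\nabla\varphi_1-\nabla\varphi_0\|_{L^2(P)}\le\sqrt{\beta/\alpha}\;W_2(Q_0,Q_1)\le\sqrt{\beta/\alpha}\;W_\infty(Q_0,Q_1).\tag{2.1}$$

Second, let $P$ have a density bounded above and below on a bounded connected planar Lipschitz domain. Then, with probability $1-O(n^{-2})$,

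$$W_\infty(\mathbb P_n,P)\le Cn^{-1/2}(\log n)^{3/4}.\tag{2.2}$$

The constants depend only on the domain and the density bounds (García Trillos and Slepčev, 2015, Theorem 1.1).

Third, we use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). Suppose that $\varphi_\pm\in\mathcal F$ send the same source to targets whose densities satisfy $\int(\sqrt{q_+}-\sqrt{q_-})^2\le1/N$. Then

$$\mathcal R_N(\Omega)\gtrsim\|\nabla\varphi_+-\nabla\varphi_-\|_{L^\infty(\Omega)}.\tag{2.3}$$

## 3 Main Results

### 3.1 Overview of the Estimator

All upper bounds below are attained by $\nabla\hat\varphi$, where

$$\hat\varphi\in\arg\min_{\varphi\in\mathcal F}W_\infty\big((\nabla\varphi)_\#\mathbb P_n,\ \mathbb Q_N\big).\tag{3.1}$$

The objective is continuous and $\mathcal F$ is compact in $C^2_{\rm loc}$, so a measurable minimizer exists. This is the nearest Brenier potential of Paty et al. (2020), with $W_2$ replaced by $W_\infty$ and with a Hölder constraint added. It uses no information about $\Omega$ or $p$. All lower bounds below hold even when $P$ is known to be uniform on $\Omega$.

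### 3.2 Lipschitz Supports

**Theorem 3.1.** Let $N$ be large.

**(i).** For every $\Omega$ satisfying Assumption 2.1, $\ \mathcal R_N(\Omega)\le C_\Omega N^{-\theta}\log N$.

**(ii).** For every $L>0$ there is a domain $\Omega_*$, independent of $N$, that satisfies Assumption 2.1 with this $L$ and has $\ \mathcal R_N(\Omega_*)\gtrsim N^{-\theta}/\log N$.

**Remark 3.2 (Comments to Theorem 3.1).** The exponent decreases from $1/2$ to $s/(2s+1)$ as $L\sqrt{\beta/\alpha}$ increases from $0$ to $\infty$. Hence $s/(2s+1)$ is the best exponent valid for all planar Lipschitz supports, and interpolation from $L^2$ is never sharp. In dimension $d\ge3$, the exponent of Hütter and Rigollet (2021) for the unsquared $L^2$ error is $s/(2s-2+d)$. Our $\theta$ is this expression at the fractional dimension $d=4-2\lambda\in(2,3)$.

### 3.3 Polygonal Supports

A *curvilinear polygon* is a bounded connected Lipschitz domain whose boundary is a finite union of closed regular $C^1$ arcs meeting only at their endpoints.

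**Theorem 3.3.** For every curvilinear polygon $\Pi$ and every $\delta>0$,

$$N^{-1/2}\lesssim\mathcal R_N(\Pi)\le C_{\Pi,\delta}\,N^{-1/2+\delta}.$$

### 3.4 Rounding a Corner

For $0\le\rho\le1$, let

$$\Omega_\rho=\Big\{x:\ |x_1|<1,\ -1<x_2<L\sqrt{x_1^2+\rho^2}\Big\}.$$

The polygon $\Omega_0$ has one re-entrant corner, and $\Omega_\rho$ rounds that corner at scale $\rho$.

**Theorem 3.4.** Let $\psi_N(\rho)=N^{-1/2}\vee\big(\rho^s\wedge N^{-1/2}\rho^{\lambda-1}\big)$. For every $\delta>0$ and all large $N$, uniformly in $\rho\in[0,1]$,

$$\psi_N(\rho)\lesssim\mathcal R_N(\Omega_\rho)\le C_\delta N^\delta\,\psi_N(\rho).$$

**Remark 3.5 (Comments to Theorem 3.4).** As $\rho$ decreases from $1$, the risk rises from $N^{-1/2}$ to its maximum $N^{-\theta}$ at $\rho=N^{-\theta/s}$. It then falls, and it is back at $N^{-1/2}$ once $\rho\le N^{-1/(2s)}$. Smoothing the boundary of a polygon can therefore make estimation polynomially harder. The domain $\Omega_*$ contains one rounded corner at each dyadic scale.

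## 4 Stability Inequalities

### 4.1 The Linearized Problem

This subsection is informal. Suppose that $\varphi_0$ and $\varphi_0+f$ produce nearly the same target. To first order, $f$ then solves $\operatorname{div}(p(\nabla^2\varphi_0)^{-1}\nabla f)=0$ with a Neumann condition on $\partial\Omega$. This linearization is familiar from Ambrosio et al. (2019), Manole et al. (2023), González-Sanz et al. (2026) and Caja-Lopez et al. (2026).

The equation measures angles in the metric $\nabla^2\varphi_0$, which can widen a re-entrant corner to the angle $\omega$. At such a corner there is a solution with gradient of size $r^{\lambda-1}$ at distance $r$. If the corner is sharp, this solution is not smooth, so it cannot be a difference of elements of $\mathcal F$. If the corner is rounded at radius $\rho$, the solution is smooth. It can then amplify an undetectable perturbation of size $N^{-1/2}$ by the factor $\rho^{\lambda-1}$, up to the limit $\rho^s$ set by the Hölder constraint.

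For linear equations, corner singularities and a priori estimates on polygons are classical (Grisvard, 1985), as are asymptotics near rounded corners (Maz'ya et al., 2000). Our setting adds two difficulties. The equation is nonlinear, and the two targets have different supports. The second matters for lower bounds, because a sample detects a mismatch of supports of area much larger than $1/N$.

### 4.2 Our Stability Inequalities

Let Assumptions 2.1 and 2.2 hold, let $\varphi_0,\varphi_1\in\mathcal F$, and put

$$\Delta=\|\nabla\varphi_1-\nabla\varphi_0\|_{L^\infty(\Omega)},\qquad W=W_\infty\big((\nabla\varphi_0)_\#P,(\nabla\varphi_1)_\#P\big).$$

**Proposition 4.1.** **(i).** We have $\Delta\lesssim W^{2\theta}$.

**(ii).** If every boundary point lies on the boundary of a disc of radius $\rho\in(0,1]$ that is disjoint from $\Omega$, then $\Delta\lesssim\rho^{\lambda-1}W\log_+(1/W)$.

**Proposition 4.2.** Let $\Pi$ be a curvilinear polygon and $\delta\in(0,1)$. If the symmetric difference $\Omega\triangle\Pi$ lies within distance $\rho\ge0$ of $\partial\Pi$, then

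$$\Delta\le C_{\Pi,\delta}\big(W^{1-\delta}+\rho^s\big).$$

### 4.3 A Two-Point Bound

**Proposition 4.3.** There is $c_0>0$ with the following property. Let $N$ be large, $R\le1$ and $1/N\le\rho\le c_0R$. Suppose that $\Omega$ satisfies Assumption 2.1 and coincides in $B(x_0,R)$ with $x_0+\{x_2<L\sqrt{x_1^2+\rho^2}\}$. Then

$$\mathcal R_N(\Omega)\gtrsim\rho^s\wedge N^{-1/2}(R/\rho)^{1-\lambda}.$$

Appendix C turns the stability inequalities into risk bounds. By Theorem 3.1(ii), the exponent $2\theta$ in Proposition 4.1(i) therefore cannot be increased. By Theorem 3.4, neither can the powers of $\rho$ be improved.

## 5 Conclusion

In the plane, the geometry of a Lipschitz support does not affect the $L^2$ exponent of OT map estimation, but it does affect the uniform exponent. Part of the loss in the interpolation bound of Ding et al. (2024) is unavoidable, and we have determined how much. It is caused by re-entrant corners rounded at a scale that depends on the sample size.

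Our results are limited to dimension two and to $s\ge2$. The bounds match up to logarithms in Theorem 3.1, and up to $N^\delta$ in Theorems 3.3 and 3.4. We make no claim that (3.1) can be computed efficiently.

## Appendix A: Proofs of the Stability Inequalities

Put $f=\varphi_1-\varphi_0$, $A=(\nabla^2\varphi_0)^{-1}$, $Q_i=(\nabla\varphi_i)_\#P$ and $h=\Delta^{1/s}$. We may assume $h>0$. Note that $h\lesssim1$, $W\lesssim1$ and $p\asymp1$. Since $s\ge2$, the matrix field $A$ is Lipschitz. Let $x_*\in\overline\Omega$ satisfy $|\nabla f(x_*)|=h^s$.

### A.1 Three Lemmas

**Lemma A.1.** We have $\|\nabla^2f\|\lesssim h^{s-1}$ within distance $h$ of $\Omega$, and

$$h^{s+1}\lesssim\|\nabla f\|_{L^2(\Omega\cap B(x_*,h))}\le\|\nabla f\|_{L^2(\Omega)}\lesssim W.$$

*Proof.* For $x\in\overline\Omega$, the set $\Omega\cap B(x,h)$ contains a disc of radius $ch$. On that disc, the Taylor polynomial of $\nabla f$ at $x$ of degree $\lceil s\rceil-1$ is $O(h^s)$. By equivalence of norms on polynomials, its derivative is $O(h^{s-1})$ on $B(x,h)$. The derivative of the remainder obeys the same bound, which proves the first claim.

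It follows that $|\nabla f|\ge h^s/2$ on $B(x_*,c'h)$, which gives the lower bound. The last inequality is (2.1). ∎

If $h$ exceeds a fixed constant, then $W\gtrsim1$ and both propositions are trivial. From now on, $h$ is smaller than a suitable constant.

**Lemma A.2 (Approximate Neumann problem).** If $h^s\le r\le1$ and $\zeta\in H^1(\mathbb R^2)$ vanishes outside a disc of radius $r$, then

$$\Big|\int_\Omega p\,A\nabla f\cdot\nabla\zeta\Big|\lesssim\big(Wr+h^{s+1}r^{1/2}\big)\|\nabla\zeta\|_{L^2(\mathbb R^2)}.$$

*Proof.* By density, take $\zeta$ smooth. Let $\xi=\zeta\circ(\nabla\varphi_0)^{-1}$. It vanishes outside a disc of radius $\beta r$, and $\|\nabla\xi\|_{L^2}\lesssim\|\nabla\zeta\|_{L^2}$. We evaluate $\int\xi\,d(Q_1-Q_0)$ in two ways.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. We use the pointwise inequality (see Hajłasz, 1996)

$$|\xi(y)-\xi(y')|\lesssim|y-y'|\,\big(\mathcal M|\nabla\xi|(y)+\mathcal M|\nabla\xi|(y')\big).$$

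Couple $Y\sim Q_0$ and $Y'\sim Q_1$ so that $|Y-Y'|\le W$. Both laws have bounded densities, so $\xi(Y)\ne\xi(Y')$ with probability $O(r^2)$. The Cauchy–Schwarz inequality and the $L^2$ boundedness of $\mathcal M$ give

$$\Big|\int\xi\,d(Q_1-Q_0)\Big|\lesssim Wr\,\|\nabla\zeta\|_{L^2}.\tag{A.1}$$

For $t\in[0,1]$, let $S_t=(\nabla\varphi_0)^{-1}\circ\nabla(\varphi_0+tf)$, which is a diffeomorphism of $\mathbb R^2$. On $\overline\Omega$ we have $|S_tx-x|\le h^s/\alpha$. By Lemma A.1, also $DS_t=I+O(h^{s-1})$ there. Differentiating $\zeta(S_tx)$ in $t$ and changing variables gives

$$\int\xi\,d(Q_1-Q_0)=\int_0^1\!\!\int_{\mathbb R^2}\nabla\zeta\cdot V_t\,dy\,dt,\qquad V_t(y)=\mathbf 1_{S_t\Omega}(y)\,A(y)\Big(\frac{p\,\nabla f}{\det DS_t}\Big)(S_t^{-1}y).$$

Here $V_0=\mathbf 1_\Omega\,pA\nabla f$. On $\Omega\cap S_t\Omega$, Lemma A.1 and the Lipschitz continuity of $p$ give $|V_t-V_0|\lesssim h^{2s-1}$. On $\Omega\triangle S_t\Omega$ we have $|V_t-V_0|\lesssim h^s$.

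If $y\in\Omega\triangle S_t\Omega$, the path $t'\mapsto S_{t'}^{-1}y$ meets $\partial\Omega$. Hence $y$ is within $h^s/\alpha$ of $\partial\Omega$. Such points occupy area $O(h^sr)$ in a disc of radius $r$. The $L^2$ norm of $V_t-V_0$ on that disc is therefore

$$\lesssim h^{2s-1}r+h^{3s/2}r^{1/2}\lesssim h^{s+1}r^{1/2},$$

because $s\ge2$. Combining this with (A.1) proves the lemma. ∎

**Lemma A.3 (Wielandt's inequality).** If $\alpha I\preceq H\preceq\beta I$, then $H^{1/2}$ maps every rotated copy of $\{y_2>L|y_1|\}$ to a sector of opening at least $2\pi-\omega$.

*Proof.* Let $J=H^{1/2}$. Write the edge directions of the cone as $a_\pm=\cos\vartheta\,e\pm\sin\vartheta\,e^\perp$, with $|e|=1$ and $\tan\vartheta=1/L$. The half-opening $\vartheta'$ of the image satisfies

$$\tan\vartheta'=\frac{|\det(Ja_+,Ja_-)|}{|Ja_+||Ja_-|+Ja_+\cdot Ja_-}\ge\frac{2\sin\vartheta\cos\vartheta\,\det J}{\frac12|J(a_++a_-)|^2}=\frac{\det J}{|Je|^2}\tan\vartheta\ge\frac{\sqrt{\alpha/\beta}}{L}.$$

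This is equivalent to $2\vartheta'\ge2\pi-\omega$. ∎

### A.2 Proof of Proposition 4.1

We combine Campanato's freezing of coefficients with Carleman's differential inequality. For part (i), set $\rho=0$. Define $\Lambda(r)=r(r\vee\rho)^{\lambda-1}$.

*Step 1: freezing the coefficients.* Let $H=\nabla^2\varphi_0(x_*)$ and $z=H^{1/2}(x-x_*)$. Write $\Omega'$ for the image of $\Omega$, regard $f$ as a function of $z$, and put $\Phi(r)=\|\nabla f\|_{L^2(\Omega'\cap B_r)}$. Since $pA$ is Lipschitz, Lemma A.2 gives

$$\Big|\int_{\Omega'}\nabla f\cdot\nabla\zeta\Big|\lesssim\big(r\Phi(r)+Wr+h^{s+1}r^{1/2}\big)\|\nabla\zeta\|_{L^2(\mathbb R^2)}\tag{A.2}$$

whenever $\zeta$ vanishes outside $B_r$ and $h\le r\le c$.

By Assumption 2.1(1), there is a constant $K$, a power of two, such that the following hold for all small $r$.

- **(a)** Every $w\in H^1(\Omega')$ vanishing outside $B_r$ has an extension to $\mathbb R^2$ that vanishes outside $B_{Kr}$ and has gradient norm at most $K\|\nabla w\|_{L^2(\Omega')}$.
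- **(b)** The set $B_r\setminus\overline{\Omega'}$ lies in one component of $B_{Kr}\setminus\overline{\Omega'}$.

For (a), reflect $w$ across the graph. For (b), join two exterior points by first moving both away from the graph.

Fix $r\in[h,r_1]$, where $r_1$ is a small constant. Let $X$ be the closure in $H^1(\Omega')$ of the restrictions of functions in $C_c^\infty(B_{Kr})$. Let $w\in X$ solve $\int_{\Omega'}\nabla(f-w)\cdot\nabla\zeta=0$ for all $\zeta\in X$, and put $v=f-w$. Taking $\zeta=w$ and using (a) and (A.2), we obtain

$$\|\nabla w\|_{L^2(\Omega')}\lesssim r\Phi(K^2r)+Wr+h^{s+1}r^{1/2}.\tag{A.3}$$

*Step 2: decay of $v$.* The field $\mathbf 1_{\Omega'}\nabla v$ is divergence free in $B_{Kr}$. It therefore equals $\nabla^\perp\psi$ for some $\psi\in H^1(B_{Kr})$. This $\psi$ is harmonic in $\Omega'\cap B_{Kr}$ and locally constant outside $\overline{\Omega'}$. By (b), we may normalize it to vanish on $B_r\setminus\overline{\Omega'}$. Let

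$$E(t)=\int_{\Omega'\cap B_t}|\nabla v|^2=\int_{B_t}|\nabla\psi|^2,\qquad D=\operatorname{dist}(0,\partial\Omega').$$

For $t<D\wedge r$, subharmonicity of $|\nabla\psi|^2$ gives $tE'(t)\ge2E(t)$.

Now let $2D\le t\le r$, and suppose that $\psi$ vanishes on $\partial B_t$ outside an arc of angle $\omega_t$. Test the equation for $\psi$ against $\psi$ times radial cutoffs, and apply Wirtinger's inequality on that arc. For almost every $t$, with $\partial_\tau$ the tangential derivative,

$$E(t)=\int_{\partial B_t}\psi\,\partial_r\psi\le\frac{t\omega_t}{\pi}\|\partial_\tau\psi\|_{L^2(\partial B_t)}\|\partial_r\psi\|_{L^2(\partial B_t)}\le\frac{t\omega_t}{2\pi}E'(t).$$

Apply Lemma A.3 at a boundary point nearest to $0$. It shows that we may take $\omega_t\le\omega+CD/t$. For $t\le\rho$, the image of the exterior disc at that point gives $\omega_t\le\pi+C(D/t+t/\rho)$. For $D\le t\le2D$ we use only $E'\ge0$.

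The quantity $t\Lambda'(t)/\Lambda(t)$ equals $1$ for $t<\rho$ and $\lambda$ for $t>\rho$. In all cases, therefore,

$$tE'(t)\ge2\Big(\frac{t\Lambda'(t)}{\Lambda(t)}-e(t)\Big)E(t),\qquad e(t)=C\frac Dt\mathbf 1_{\{t\ge D\}}+C\frac t\rho\mathbf 1_{\{t\le\rho\}}.$$

The last term is absent when $\rho=0$. Note that $\int_0^\infty e(t)\,dt/t\lesssim1$. Integrating from $r/2$ to $r$ gives

$$\frac{E(r/2)^{1/2}}{\Lambda(r/2)}\le\exp\Big(\int_{r/2}^re(t)\frac{dt}t\Big)\frac{E(r)^{1/2}}{\Lambda(r)}.\tag{A.4}$$

*Step 3: iteration.* Let $t_k=2^{-k}K^2r_1$ and $\Psi_k=\max_{0\le i\le k}\Phi(t_i)/\Lambda(t_i)$. While $t_k\ge r_1$, Lemma A.1 gives $\Psi_k\lesssim W$. For $h\le t_k\le r_1$, (A.3) and (A.4) give

$$\Psi_{k+1}\le(1+a_k)\Psi_k+C\,\frac{Wt_k+h^{s+1}t_k^{1/2}}{\Lambda(t_k)},\qquad a_k\ge0,\quad\sum_ka_k\lesssim1.$$

Stop at the last $t_k\ge(1+\sqrt\beta)h$. At that radius $\Phi(t_k)\gtrsim h^{s+1}$, by Lemma A.1. For $t\ge h$ we also have $\Lambda(h)/\Lambda(t)\le(h/t)^\lambda\le(h/t)^{1/2}$. Summing the recursion yields

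$$h^{s+1}\lesssim W\Lambda(h)\Big(1+\sum_{t_k\ge h}(t_k\vee\rho)^{1-\lambda}\Big)+h^{s+3/2}\log(1/h).$$

For small $h$, the last term is absorbed by the left side.

If $\rho=0$, the sum is bounded because $\lambda<1$. Thus $h^{s+1-\lambda}\lesssim W$, which is (i).

If $\rho>0$, the sum is $O(\log(1/h))$ and $\Lambda(h)\le h\rho^{\lambda-1}$. Thus $h^s\lesssim\rho^{\lambda-1}W\log(1/h)$. This gives (ii) when $h^s\ge W$, and (ii) is trivial otherwise. ∎

### A.3 Proof of Proposition 4.2

We use the blow-up method of Simon (1997). Let $\alpha I\preceq H\preceq\beta I$. The map $H^{1/2}$ sends the tangent sector at a re-entrant vertex of $\Pi$ to a sector with angle $\omega'\in(\pi,2\pi)$. By compactness, there is $\delta_0\in(0,1/2)$ such that $\pi/\omega'\le1-\delta_0$ for all such $H$ and all such vertices.

It suffices to prove $\Delta\le C(W^{s/(s+\delta)}+\rho^s)$ for $0<\delta<\delta_0$. Suppose that this fails along a sequence of domains, densities and potentials, indexed by $k$. Then

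$$W_k/h_k^{s+\delta}\to0,\qquad\rho_k/h_k\to0.$$

In particular $W_k\to0$, and so $h_k\to0$ by Lemma A.1.

*Step 1: choice of scale.* Define

$$\Theta_k=\sup_{x\in\mathbb R^2,\ r>0}r^{\delta-1}\|\nabla f_k\|_{L^2(\Omega_k\cap B(x,r))}.$$

Lemma A.1 gives $\Theta_k\gtrsim h_k^{s+\delta}$. Choose $(x_k,r_k)$ at which the expression is at least $\Theta_k/2$. The expression is $O(r^\delta h_k^s)$, so $r_k\gtrsim h_k$. It is also $O(r^{\delta-1}W_k)$, so $r_k\to0$. Set

$$\Sigma_k=\frac{\Omega_k-x_k}{r_k},\qquad u_k(y)=\frac{f_k(x_k+r_ky)}{\Theta_kr_k^{1-\delta}}.$$

For all $y$ and $R$,

$$\|\nabla u_k\|_{L^2(\Sigma_k\cap B(y,R))}\le R^{1-\delta},\qquad\|\nabla u_k\|_{L^2(\Sigma_k\cap B_1)}\ge\tfrac12.\tag{A.5}$$

Let $a_k(y)=(p_kA_k)(x_k+r_ky)$. Fix $R\ge1$. For $\zeta$ vanishing outside $B_R$, Lemma A.2 gives

$$\Big|\int_{\Sigma_k}a_k\nabla u_k\cdot\nabla\zeta\Big|\le C_R\Big(\frac{W_kr_k^\delta}{\Theta_k}+h_k^{1-\delta}r_k^{\delta-1/2}\Big)\|\nabla\zeta\|_{L^2}=o(1)\|\nabla\zeta\|_{L^2}.\tag{A.6}$$

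Here we used $h_k^{1-\delta}r_k^{\delta-1/2}\lesssim h_k^{1/2}$.

*Step 2: the limit.* We have $\rho_k/r_k\to0$, and $\Pi$ has finitely many vertices and no cusps. Along a subsequence, therefore, $\mathbf 1_{\Sigma_k}\to\mathbf 1_\Sigma$ in $L^1_{\rm loc}$. The set $\Sigma$ is the plane, a half-plane, or a translate of the tangent sector at a vertex of $\Pi$. We may also assume that $a_k$ converges locally uniformly to a constant matrix $p_\infty H^{-1}$, with $p_\infty>0$ and $\alpha I\preceq H\preceq\beta I$.

Extend $u_k$ from $\Sigma_k$ by reflection across the boundary graph, and subtract constants. By (A.5) and Rellich's theorem, we may assume that $u_k\to u$ weakly in $H^1_{\rm loc}(\mathbb R^2)$ and strongly in $L^2_{\rm loc}$. The limit satisfies the upper bound in (A.5) on $\Sigma$. By (A.6), it also satisfies $\int_\Sigma H^{-1}\nabla u\cdot\nabla\zeta=0$ for all $\zeta\in C_c^\infty(\mathbb R^2)$.

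*Step 3: $u$ is constant on $\Sigma$.* After the change of variables $H^{1/2}$, the function $u$ is harmonic with a Neumann condition. If $\Sigma$ is the plane, the mean square of $\nabla u$ on $B_R$ is $O(R^{-2\delta})$, so $\nabla u=0$.

Otherwise the transformed domain is a sector of some angle $\omega'$, possibly equal to $\pi$. Put $\lambda'=\pi/\omega'$. Since $u$ has locally finite energy, separation of variables about the vertex gives

$$u=\sum_{j\ge0}c_jr^{j\lambda'}\cos(j\lambda'\phi),\qquad\int_{\{r<R\}}|\nabla u|^2=\frac\pi2\sum_{j\ge1}jc_j^2R^{2j\lambda'}.$$

This energy is $O(R^{2-2\delta})$ both as $R\to0$ and as $R\to\infty$. For $j\ge1$, it follows that $c_j=0$ unless $j\lambda'=1-\delta$. That equality is impossible. If $j\ge2$, then $j\lambda'>1$. If $j=1$, then either $\lambda'\ge1$ or $\lambda'\le1-\delta_0$.

*Step 4: contradiction.* Subtracting a constant, we may assume $u=0$ on $\Sigma$. Then $\mathbf 1_{\Sigma_k}u_k\to0$ in $L^2_{\rm loc}$. Take $\zeta=\chi u_k$ in (A.6), where $0\le\chi\in C_c^\infty(B_2)$ equals $1$ on $B_1$. We obtain

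$$\int_{\Sigma_k}\chi|\nabla u_k|^2\lesssim\int_{\Sigma_k}|u_k||\nabla\chi||\nabla u_k|+o(1)\to0.$$

This contradicts the lower bound in (A.5). ∎

## Appendix B: Proof of Proposition 4.3

Let $P$ be uniform on $\Omega$.

*Step 1: reduction to the identity map.* Put $\eta=1/\log N$, $H=\operatorname{diag}(\alpha+\eta,\beta-\eta)$ and $z=H^{1/2}(x-x_0)$. Up to additive constants, our two potentials are

$$\varphi_\pm(x)=\tfrac12x^\top Hx\pm f(z).$$

Their gradients are one fixed affine function of $F_\pm(z)=z\pm\nabla f(z)$. It therefore suffices to compare the images of the uniform law under $F_\pm$.

Multiply $\rho$ and $R$ by $\sqrt{\alpha+\eta}$, which affects only constants. In $B_R$, the transformed domain then coincides with

$$G=\{z_2<g(z_1)\},\qquad g(a)=\ell\sqrt{a^2+\rho^2},\qquad\ell=L\sqrt{\frac{\beta-\eta}{\alpha+\eta}}.$$

Set $\nu_0=\pi/2+\arctan\ell$ and $\mu=\pi/(2\nu_0)$. Then $1/2<\mu<1$ and $\mu=\lambda+O(\eta)$.

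*Step 2: an explicit Neumann function.* Let $\kappa=\rho/\sin\nu_0$. Choose $c_0$ so small that $\kappa\le R/8$. Identify $z$ with $z_1+iz_2$, and introduce elliptic coordinates by

$$w=iz/\kappa=\cosh(\sigma+i\nu),\qquad\sigma\ge0,\quad|\nu|\le\pi.$$

Then $z_1=\kappa\sinh\sigma\sin\nu$ and $z_2=-\kappa\cosh\sigma\cos\nu$. Hence $G=\{|\nu|<\nu_0\}$.

The function $U(w)=\cosh(\mu\operatorname{arccosh}w)$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$. It satisfies $|U|\lesssim(1+|w|)^\mu$ and $U'(1)=\mu^2$. Thus

$$u(z)=\operatorname{Im}U(w)=\sinh(\mu\sigma)\sin(\mu\nu)$$

is harmonic near $\overline G$. Moreover $\partial_\nu u=0$ on $\partial G$, because $\mu\nu_0=\pi/2$.

Fix $\nu_0<\nu_1<\nu_2<\pi$, independently of $N$. Take smooth cutoffs $\chi_1$ and $\chi_2$ as follows. We have $\chi_1(\cos\nu)=1$ for $|\nu|\le\nu_1$ and $\chi_1(\cos\nu)=0$ for $|\nu|\ge\nu_2$. We have $\chi_2=1$ on $[0,1/2]$ and $\chi_2=0$ on $[3/4,\infty)$. For a small constant $c>0$, define

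$$f=t\,\kappa^\mu\,\chi_1(\cos\nu)\,\chi_2\Big(\frac{\kappa\cosh\sigma}R\Big)\,u,\qquad t=c\,\big(\rho^{s+1-\mu}\wedge N^{-1/2}R^{1-\mu}\big).$$

Put $m(z)=\rho+|z|$. Recall that $2\cos\nu=|w+1|-|w-1|$ and $2\cosh\sigma=|w+1|+|w-1|$. Where the cutoffs vary, $|w\pm1|\asymp1+|w|$. On $\{|\nu|\le\nu_2\}$, the distance from $w$ to $(-\infty,-1]$ is $\gtrsim1+|w|$, so Cauchy's estimates apply to $U$. It follows that $f\in C_c^\infty(B_R)$ and

$$|\nabla^kf|\le C_k\,t\,m^{\mu-k}\qquad(k\ge0).\tag{B.1}$$

The function $f$ has three further properties.

- Its gradient is tangent to $\partial G$, since the coordinates are orthogonal and $\partial_\nu f=0$ there.
- In $G$, its Laplacian vanishes unless $m\asymp R$, and it is $O(tR^{\mu-2})$.
- At the point $z=-i\kappa\in G$, we have $|\nabla f|=\mu^2t\kappa^{\mu-1}$.

*Step 3: admissibility.* Let $\tau=tm^{\mu-2}$. Since $s\ge2$ and $\mu>1/2$,

$$\|\nabla^2f\|\lesssim\tau\lesssim\rho\wedge N^{-1/2}\rho^{-3/2}\le N^{-1/5}=o(\eta).$$

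By (B.1), $\|\nabla^2f\|_{C^{s-1}}\lesssim t\rho^{\mu-1-s}\le c$. Hence $\varphi_\pm\in\mathcal F$ for small $c$ and large $N$. The maps $F_\pm$ are diffeomorphisms equal to the identity outside $B_R$. They move each $z$ by $O(\tau m)=o(m)$.

*Step 4: the densities.* Let $q_\pm$ be the densities of the images of Lebesgue measure on $G$ under $F_\pm$. They agree outside $B_R$. In the plane,

$$\det(I\pm\nabla^2f)=1\pm\operatorname{tr}\nabla^2f+\det\nabla^2f.$$

Thus $|q_\pm-1|\lesssim tR^{\mu-2}+\tau^2$ on $B_R\cap F_\pm G$. Integrating gives

$$\int_{F_+G\cap F_-G}(\sqrt{q_+}-\sqrt{q_-})^2\lesssim t^2R^{2\mu-2}+t^4\rho^{4\mu-6}.\tag{B.2}$$

*Step 5: the supports.* Each of $F_\pm$ moves the boundary off itself at second order. We show that the two second-order displacements agree.

By tangency, $\nabla f(a,g(a))=v(a)(1,g'(a))$ for a scalar function $v$. On $\partial G$ we have $m\asymp\rho+|a|$ and

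$$|v|\lesssim\tau m,\qquad|v'|\lesssim\tau,\qquad|g''|\lesssim m^{-1},\qquad|g'''|\lesssim m^{-2}.$$

The maps $a\mapsto b=a\pm v(a)$ are increasing. Hence $F_\pm G$ is the region below a graph $g_\pm$, with $g_\pm(b)=g(a)\pm v(a)g'(a)$. Taylor's formula and the bound $|(v^2g'')'|\lesssim\tau^2$ give

$$g_\pm(b)-g(b)=-\tfrac12(v^2g'')(a)+O(\tau^3m)=-\tfrac12(v^2g'')(b)+O(\tau^3m).$$

The leading term does not depend on the sign. Therefore

$$\operatorname{area}(F_+G\,\triangle\,F_-G)\lesssim\int_{\mathbb R}t^3(\rho+|b|)^{3\mu-5}\,db\lesssim t^3\rho^{3\mu-4}.\tag{B.3}$$

*Step 6: conclusion.* Since $t\le\rho^{s+1-\mu}$, $s\ge2$ and $\mu>1/2$,

$$t^4\rho^{4\mu-6}\le t^2\rho^{2s-4+2\mu}\lesssim t^2,\qquad t^3\rho^{3\mu-4}\le t^2\rho^{s-3+2\mu}\lesssim t^2.$$

By (B.2) and (B.3), the squared Hellinger distance between the two targets is $O(t^2R^{2\mu-2})=O(c^2/N)$. It is at most $1/N$ for small $c$. Then (2.3) and the last property in Step 2 give

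$$\mathcal R_N(\Omega)\gtrsim t\rho^{\mu-1}\asymp\rho^s\wedge N^{-1/2}(R/\rho)^{1-\mu}.$$

Finally, $R/\rho\le N$ and $|\mu-\lambda|\lesssim1/\log N$. So $\mu$ may be replaced by $\lambda$ at the cost of a constant. ∎

## Appendix C: Proofs of the Main Theorems

### C.1 Two Common Steps

The maps in $\mathcal F$ are $\beta$-Lipschitz. By the triangle inequality and the definition (3.1),

$$W_\infty\big((\nabla\hat\varphi)_\#P,Q\big)\le2\beta\,W_\infty(\mathbb P_n,P)+2W_\infty(\mathbb Q_N,Q).$$

The measure $\mathbb Q_N$ is the image under $\nabla\varphi_0$ of an empirical measure of $P$. By (2.2), with probability $1-O(N^{-2})$,

$$W_\infty\big((\nabla\hat\varphi)_\#P,Q\big)\le C_\Omega w_N,\qquad w_N=N^{-1/2}(\log N)^{3/4}.\tag{C.1}$$

The loss is bounded, so the complementary event contributes $O(N^{-2})$ to the risk.

Next, every $\Omega$ satisfying Assumption 2.1 has

$$\mathcal R_N(\Omega)\gtrsim N^{-1/2}.\tag{C.2}$$

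To see this, take $P$ uniform and $\varphi_\pm=\frac{\alpha+\beta}4|x|^2\pm cN^{-1/2}b$ up to constants, where $b$ is a fixed smooth bump supported in a disc inside $\Omega$. The two targets have the same support, and their densities differ by $O(cN^{-1/2})$. So (2.3) applies.

We also use domains of the form

$$\Omega[g]=\{|x_1|<1,\ -1<x_2<g(x_1)\},$$

where $g:[-1,1]\to[0,2L]$ is $L$-Lipschitz. They satisfy Assumption 2.1 with slope $L$, and with $r_0$ and $L_0$ depending only on $L$. They are uniformly bi-Lipschitz images of a square. Applying (2.2) on the square shows that (C.1) holds for all of them with one constant.

### C.2 Proof of Theorem 3.1

By Proposition 4.1(i) and (C.1), the risk is $O(w_N^{2\theta})$. Since $2\theta<1$, this proves (i).

For (ii), let $R_j=j^{-2}$ and $\rho_j=2^{-j}$ for $j\ge j_0$. Take $j_0$ so large that $\rho_j\le(c_0\wedge1)R_j$ for all $j\ge j_0$ and $\sum_{j\ge j_0}4R_j<1$. Place intervals $I_j=[a_j-R_j,a_j+R_j]$ in $(-1,1)$ from left to right, leaving a gap of length $2R_j$ after $I_j$. On $I_j$, set

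$$g(x)=L\sqrt{(x-a_j)^2+\rho_j^2}.$$

The values on $I_j$ lie in $[0,2LR_j]$, so linear interpolation across the gaps has slope at most $L$. Extend $g$ continuously by constants to the rest of $[-1,1]$, and let $\Omega_*=\Omega[g]$.

Given a large $N$, choose $j$ with $\rho_j\asymp N^{-\theta/s}$. Then $j\asymp\log N$ and $\rho_j^s\asymp N^{-1/2}\rho_j^{\lambda-1}\asymp N^{-\theta}$. Proposition 4.3 at $x_0=(a_j,0)$ gives

$$\mathcal R_N(\Omega_*)\gtrsim N^{-\theta}R_j^{1-\lambda}\gtrsim N^{-\theta}/\log N,$$

because $2(1-\lambda)<1$. ∎

### C.3 Proof of Theorem 3.3

The lower bound is (C.2). The upper bound follows from (C.1) and Proposition 4.2 with $\Omega=\Pi$ and $\rho=0$. ∎

### C.4 Proof of Theorem 3.4

The set $\Omega_\rho\triangle\Omega_0$ lies within distance $L\rho$ of $\partial\Omega_0$. For $\rho>0$, the upper boundary of $\Omega_\rho$ is a graph with second derivative at most $L/\rho$. Hence $\Omega_\rho$ has exterior discs of radius $1\wedge(\rho/L)$. Propositions 4.2 and 4.1(ii), together with (C.1), give

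$$\mathcal R_N(\Omega_\rho)\le C_\delta N^\delta\Big[\big(N^{-1/2}\vee\rho^s\big)\wedge N^{-1/2}\rho^{\lambda-1}\Big].$$

The bracket equals $\psi_N(\rho)$, since $\rho^{\lambda-1}\ge1$.

If $1/N\le\rho\le c_0$, the lower bound follows from (C.2) and Proposition 4.3 with $x_0=0$ and $R=1$. For all other $\rho$ we have $\psi_N(\rho)\asymp N^{-1/2}$, so (C.2) suffices. ∎
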